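# The Price of Acyclicity in One-Versus-One Label Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** In label ranking, one learns from classification data to sort the values of a label $Y\in\{1,\ldots,K\}$ by decreasing posterior probability given an input $X$. The One-Versus-One (OVO) approach trains one classifier per pair of labels, on the examples of these two labels only. The resulting duels form a tournament at $X$, which is a ranking only if it has no cycle. Existing guarantees deduce acyclicity from the correctness of the duels, and so require noise conditions and a small bias. This article asks whether the duels can be made coherent when they cannot be made correct. We prove that they can. For every VC class, there is a binary learner whose excess risk and probability of a cycle among three labels both tend to zero, uniformly over all distributions. The rate is a power of $1/\log n$, and we show that a rate of this form is unavoidable in general. We also prove that every learner with excess risk $n^{-\beta}$ relative to decision stumps in dimension $n^4$ produces cycles with probability bounded away from zero, on some mixture of three spherical Gaussians.

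## 1 INTRODUCTION

Let $(X,Y)$ be a random pair with unknown distribution $P$, where $X$ takes values in a space $\mathcal X$ and $Y$ in $\{1,\ldots,K\}$, $K\ge3$. Write $\eta_a(x)=\mathbb P\{Y=a\mid X=x\}$. The *label ranking* problem of Clémençon and Vogel (2020) is to recover, from independent copies of $(X,Y)$, the permutation $\sigma^*_X$ that sorts the $\eta_a(X)$ in decreasing order. The OVO method (Hastie and Tibshirani, 1998; Fürnkranz, 2002) runs a binary *base learner* on each pair of classes. Its predictions define a tournament $G_X$ on the labels. Since the duels are trained separately, $G_X$ may contain cycles, which a voting rule must then remove.

Clémençon and Vogel take as base learner Empirical Risk Minimization (ERM) over a class $\mathcal G$ of VC dimension $V$. They assume a lower bound on the sums $\eta_a+\eta_b$ and a Mammen–Tsybakov noise condition with exponent $\alpha$. They show that all duels are then correct, except with probability of order $n^{-\alpha/(2-\alpha)}$, up to logarithms and bias terms. Correct duels are acyclic. Fotakis et al. (2022) extend the analysis to incomplete rankings under related conditions. This argument gives nothing when posterior probabilities are nearly tied, or when $\mathcal G$ is far from the Bayes classifiers.

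In those situations $\sigma^*_X$ cannot in general be recovered. Acyclicity, however, only requires the duels to agree with one another. This leads to the question studied here: *can a base learner that competes with $\mathcal G$ make cycles rare, with no assumption on $P$?*

For three labels, the answer is as follows.

- It can, for every VC class. The excess risk and the probability of a cycle can both be made $O((\log(n/V))^{-1/3})$, uniformly in $P$.
- They cannot both be $o((\log n)^{-2})$, even for decision stumps with $O(\log n)$ features.
- For stumps with $n^4$ features, a class of VC dimension $O(\log n)$, any polynomial rate for the excess risk forces a constant probability of a cycle.

The lower bounds apply to all base learners, including improper and randomized ones.

Section 2 describes the model. Section 3 states the results, and Section 4 lists what remains open. Proofs are given in the Appendix.

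## 2 PRELIMINARIES

### 2.1 Base Learners and Their Tournaments

Set $\nu_a(B)=\mathbb P\{X\in B,\,Y=a\}$. We take the number $N$ of training examples to be Poisson with mean $n$, so that the samples of different classes are independent. Each class also receives an independent *tag* $\xi_a$, uniform on $[0,1]$. The *tagged sample* $Z_a$ consists of $\xi_a$ and the training inputs with label $a$.

A base learner receives an unordered pair of tagged samples and a point $x$, and names one of the two samples as the winner at $x$. It may depend on $n$, toss private coins, and use a random seed $\omega$ shared by all duels. We write $\widehat B_{a,b}$ for the set of points at which $Z_a$ beats $Z_b$, so that $\widehat B_{b,a}=\widehat B_{a,b}^{\,c}$. The usual measurability conditions are assumed.

**Remark 1** (ON THE MODEL). A binary algorithm that distinguishes a positive from a negative class fits this description: call positive the class with the smaller tag. This only permutes the labels at random. Also, a bound valid for every fixed sample size in $[n/2,2n]$ holds for the Poisson size up to an exponentially small term. The lower bounds below therefore cover ordinary OVO.

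### 2.2 Accuracy and Coherence

We identify a classifier with a subset of $\mathcal X$. The class $\mathcal G$ contains $\emptyset$, is closed under complements and has VC dimension $V\ge1$. The risk of predicting $a$ on $B$ and $b$ elsewhere is
$$R_{a,b}(B)=\nu_a(B^c)+\nu_b(B).$$
A base learner is assessed by two quantities:
$$\mathrm{Exc}(P)=\max_{a\ne b}\Big(\mathbb E\,R_{a,b}(\widehat B_{a,b})-\inf_{B\in\mathcal G}R_{a,b}(B)\Big),$$
$$\mathrm{Cyc}(P)=\max_{a<b<c}\mathbb P\big\{a,b,c\text{ form a cycle in }G_X,\ Y\in\{a,b,c\}\big\}.$$
Here $(X,Y)$ is an independent test pair.

When $K=3$, $\mathrm{Cyc}(P)$ is the probability that $G_X$ is not a ranking. In a tournament, every vertex on a cycle lies on a cyclic triangle (Moon, 1966). For general $K$, the probability that $Y$ lies on a cycle is therefore at most $\binom K3\mathrm{Cyc}(P)$. If $\eta_a+\eta_b\ge\varepsilon$ for all $a\neq b$, the probability that $G_X$ has any cycle is at most $\binom K3\mathrm{Cyc}(P)/\varepsilon$.

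The *decision stumps* on $\mathbb R^D$ are the sets $\{x:x_j\le t\}$, with $t\in[-\infty,\infty]$, and their complements. Their VC dimension is $O(\log(2D))$.

**Remark 2** (CLASS-WISE SCORES). Cycles never occur if each class is given a score computed from its own sample. Such learners were studied by Goldberg (2001, 2006), and Long et al. (2007) gave a problem that no generative learner of this kind solves. The learners considered here process two samples jointly and may have cycles at exceptional points. Bounding $\mathrm{Cyc}$ from below is thus closer in spirit to the quantitative forms of Arrow's theorem (Kalai, 2002; Mossel, 2012).

## 3 CYCLES IN THE OVO TOURNAMENT

### 3.1 A Base Learner with Few Cycles

A *circuit of size $s$* is a sequence of $s$ sets, each of which either belongs to $\mathcal G$ or is an arbitrary Boolean combination of two earlier ones. Let $|B|$ be the least size of a circuit ending with $B$. Then $|B^c|=|B|$. Let $\widehat\nu_a(B)$ be the number of training inputs in $B$ with label $a$, divided by $n$.

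> **RANDOMLY PENALIZED DUELS**
>
> **Inputs.** Class $\mathcal G$, tolerance $\tau\in(0,1]$, tagged samples $Z_a$ and $Z_b$.
>
> 1. (PENALTY.) Let $\Lambda=\lfloor\frac14\log_2(n/V)\rfloor$. Using the shared seed, draw $\lambda$ uniformly from $\{2^{-j}:\Lambda<j\le2\Lambda\}$.
> 2. (WEIGHTS.) Set $w_a=1+\tau\xi_a$ and $w_b=1+\tau\xi_b$.
>
> **Output.** A set $\widehat B_{a,b}$ minimizing
> $$w_a\widehat\nu_a(B^c)+w_b\widehat\nu_b(B)+\lambda|B|.\tag{1}$$

*Figure 1: Pseudo-code for the base learner.*

**Theorem 3.** *There is an absolute constant $C$ such that, for $n\ge16V$ and every distribution $P$, the learner of Figure 1 satisfies*
$$\mathrm{Exc}(P)\le\tau+C\,(V/n)^{1/5},\qquad \mathrm{Cyc}(P)\le\frac{C}{\sqrt{\tau\log(n/V)}}.$$

The choice $\tau=(\log(n/V))^{-1/3}$ gives the rate announced in the Introduction.

The proof rests on one observation. The region where three duels form a cycle is a circuit hardly larger than the three classifiers together. Each duel could therefore have reversed its decision there, and the gains from these three reversals sum to zero. Each reversal is consequently almost optimal. Random weights make it unlikely that an almost optimal solution differs much in this way from the optimal one.

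Two earlier ideas are used. The argument that a typical complexity level cannot be improved by slightly larger circuits comes from the theory of regularity lemmas and multicalibration, see Trevisan et al. (2009) and Błasiok et al. (2024). The use of random weights follows the isolation lemma of Mulmuley et al. (1987).

**Remark 4** (ON THE NOISE CONDITION). Suppose that the pairwise Bayes classifiers belong to $\mathcal G$, that $\eta_a+\eta_b\ge\varepsilon$, and that $|\eta_a-\eta_b|\ge h(\eta_a+\eta_b)$ for all $a\ne b$. With $\tau=h/2$, the same learner recovers $\sigma^*_X$ except with probability $O(K^2(V/n)^{1/5}/(h\varepsilon))$. It thus keeps a polynomial rate under Massart's condition.

### 3.2 A Logarithmic Rate Cannot Be Avoided

In the rest of this section, $K=3$ and $\mathcal G$ is the class of decision stumps on $\mathbb R^D$.

**Proposition 5.** *There is an absolute constant $c>0$ with the following property. Let $T=\lceil\log_2(2n^2)\rceil$ and $D\ge2T+1$. Then every base learner satisfies*
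$$T^2\sup_P\mathrm{Exc}(P)+T\sup_P\mathrm{Cyc}(P)\ge c.$$

For $D=2T+1$, the best achievable value of $\sup_P\max\{\mathrm{Exc}(P),\mathrm{Cyc}(P)\}$ is therefore between constant multiples of $(\log n)^{-2}$ and $(\log n)^{-1/3}$. For the same class, ERM has excess risk $O(\sqrt{\log\log n/n})$.

### 3.3 Polynomial Rates Force Cycles

Proposition 5 leaves room for a learner with a fast excess risk whose cycles vanish slowly. The next result excludes this in high dimension. Let $\mathcal M_D$ be the set of distributions with three equally likely classes, each Gaussian with covariance $I_D$.

**Theorem 6.** *For every $\beta\in(0,1/2]$ there are $c(\beta)>0$ and $n_0(\beta)$ such that, for $n\ge n_0(\beta)$, $D\ge n^4$ and every base learner,*
$$\sup_{P\in\mathcal M_D}\mathrm{Exc}(P)\le n^{-\beta}\quad\Longrightarrow\quad\sup_{P\in\mathcal M_D}\mathrm{Cyc}(P)\ge c(\beta).$$

The proof builds a random mean difference $W$ that the learner cannot distinguish from $(W_1+\cdots+W_M)/L$ plus a few extra terms. Here the $W_i$ are independent copies of $W$, and $M$ is much larger than $L^2$. When cycles are rare, a Littlewood–Offord argument shows that this sum usually prevails over an independent copy of $W$. By symmetry, $W$ cannot do so. The argument adapts the proof of Erdős (1945), with transitivity in place of addition.

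**Corollary 7.** *For every $p\ge1$ there is $\gamma>0$ such that no constant $C$ has the following property: for every VC class, every $\epsilon\in(0,1)$ and every $n\ge C(V/\epsilon)^p$, some base learner has $\mathrm{Exc}(P)\le\epsilon$ and $\mathrm{Cyc}(P)\le\gamma$ for all $P$.*

To see this, take $\beta=1/(2p)$, $\gamma=c(\beta)/2$, $D=n^4$ and $\epsilon=n^{-\beta}$. Then $(V/\epsilon)^p=o(n)$, and Theorem 6 applies. In contrast, $n\ge V\exp(C/(\epsilon\gamma^2))$ always suffices, by Theorem 3.

## 4 CONCLUSION

Separately trained duels can be made asymptotically coherent without any noise condition and whatever the bias of the model. This cannot be done with a sample size polynomial in the VC dimension and the inverse accuracy.

Several points remain open. The exponents in Theorem 3 and Proposition 5 do not match, and the constant $c(\beta)$ given by the proof is very small. We do not know whether cycles can vanish when the excess risk lies between $1/\log n$ and every polynomial rate. Both lower bounds let the dimension grow with $n$, so better rates may hold for a fixed class. Finally, the learner of Figure 1 is not claimed to be computationally efficient.

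## APPENDIX - TECHNICAL DETAILS

### Proof of Theorem 3

Put $\rho=V/n$, and let $F$ denote the minimum of (1). Taking $B=\emptyset$ gives
$$\lambda|\widehat B_{a,b}|\le F\le2N/n+1.\tag{2}$$

**Uniform convergence.** The event $N\le2n$ has probability at least $1-1/n$. On this event, (2) shows that each output, and each intersection of three outputs, has size at most $s_0=17\rho^{-1/2}$.

Circuits of this size have at most $((em/V)^V+16s_0^2)^{s_0}$ traces on $m\ge V$ points. Their VC dimension is therefore $V'=O(Vs_0\log s_0)$. The expected uniform deviation of an empirical measure on $m$ points over such a class is $O(\sqrt{V'/m})$ (Devroye and Lugosi, 2001, Chapters 3–4). Conditioning on $N$ gives
$$\mathbb E\sup_{|B|\le s_0}|\widehat\nu_a(B)-\nu_a(B)|=O(\rho^{1/5}).\tag{3}$$

**Excess risk.** Let $\widehat R_{a,b}$ be the empirical version of $R_{a,b}$. For $B\in\mathcal G$, optimality in (1) gives $\widehat R_{a,b}(\widehat B_{a,b})\le(1+\tau)\widehat R_{a,b}(B)+\lambda$. Since $\lambda\le\rho^{1/4}$, the first bound follows from (3).

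**The penalty paid is small on average.** With the data and weights fixed, $F(\lambda/2)\le F(\lambda)-\frac\lambda2|\widehat B_{a,b}|$. Summing over the $\Lambda$ values of $\lambda$ and using (2) gives $\mathbb E[\lambda|\widehat B_{a,b}|]\le6/\Lambda$.

Fix three labels, say $1,2,3$, and set
$$s=|\widehat B_{1,2}|+|\widehat B_{2,3}|+|\widehat B_{3,1}|.$$
Then $s\ge3$ and $\mathbb E[\lambda s]\le18/\Lambda$.

**A cycle yields a second almost optimal set.** Let $\Gamma=\widehat B_{1,2}\cap\widehat B_{2,3}\cap\widehat B_{3,1}$. For $(a,b)=(1,2),(2,3),(3,1)$, put
$$d_{a,b}=w_a\widehat\nu_a(\Gamma)-w_b\widehat\nu_b(\Gamma).$$
Removing $\Gamma$ from $\widehat B_{a,b}$ changes the weighted error in (1) by $d_{a,b}$, and gives a set of size at most $s+3\le2s$. Optimality implies $d_{a,b}\ge-2\lambda s$. The three numbers sum to zero, so each is at most $4\lambda s$. The objective at $\widehat B_{1,2}\setminus\Gamma$ is thus at most $F+6\lambda s$.

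Now regard the minimum $F$ for the pair $(1,2)$ as a function of $w_1\in\mathbb R$. Let $t>0$. Use the candidate $\widehat B_{1,2}$ at $w_1+t$ and the candidate $\widehat B_{1,2}\setminus\Gamma$ at $w_1-t$. Adding the two inequalities gives
$$t\,\widehat\nu_1(\Gamma)\le6\lambda s+\big[2F(w_1)-F(w_1+t)-F(w_1-t)\big].$$

The function $F$ is concave and piecewise linear, with slopes in $[0,N/n]$. The bracket is therefore nonnegative, and its integral over $w_1\in\mathbb R$ is at most $t^2N/n$. The weight $w_1$ has density at most $1/\tau$ and is independent of the data, of $w_2$ and of $\lambda$. Hence
$$\mathbb E\,\widehat\nu_1(\Gamma)\le\frac{108}{t\Lambda}+\frac t\tau.$$

Take $t=\sqrt{\tau/\Lambda}$ and apply (3) to get $\mathbb E\,\nu_1(\Gamma)=O((\tau\Lambda)^{-1/2})$. The same holds for the other two labels and for the opposite orientation of the cycle. ∎

For Remark 4, the weights do not change the Bayes set $B^*$. By (1) and (3), the weighted risk of $\widehat B_{a,b}$ exceeds that of $B^*$ by $O(\rho^{1/5})$ in expectation. This excess is at least $h\varepsilon/2$ times the probability that $X\in\widehat B_{a,b}\triangle B^*$. A union bound over pairs concludes.

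### Proof of Proposition 5

Write $\epsilon$ and $\gamma$ for the two suprema. Embed $\{0,1\}^T$ in $\mathbb R^{2T+1}$ by $x\mapsto(x,\mathbf 1-x,0)$, and add the point $*=(1,\ldots,1)$. Any further coordinates are set to zero. On this set, stumps realize the whole cube and every half $\{x_t=b\}$, the halves both with and without $*$.

For $h:\{0,1\}^T\to[0,1]$, define a class of probability $1/3$ as follows: draw $x$ uniformly, keep it with probability $h(x)$, and otherwise replace it by $*$. Let $Z_h$ be a tagged sample of this class. Let $Z$ be a reference sample with $h\equiv1/4$.

**A chain of classes.** Let $X$ be uniform on the cube, $H_t=\{x:x_t=X_t\}$ and $r_0\equiv1$. Define $r_t$ to equal $r_{t-1}$ on $H_t$. Off $H_t$, let it be a fresh function of the first $t-1$ bits, with independent Bernoulli$(1/4)$ values. Given $X$, the values of $r_t$ on the $2^t$ prefixes are independent Bernoulli$(1/4)$, except that $r_t(X)=1$.

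With $\delta=1/(32T)$, set
$$h_t=\tfrac12r_t+2t\delta,\qquad g_t=(h_{t-1}+\delta)\,\mathbb I_{H_t}.$$
Draw conditionally independent samples along the chain
$$Z,\ Z_{h_0},\ Z_{g_1},\ Z_{h_1},\ \ldots,\ Z_{g_T},\ Z_{h_T}.$$

Every consecutive pair has a stump as Bayes classifier. Indeed, $h_0\equiv1/2$ exceeds the reference by $1/4$. The difference $g_t-h_{t-1}$ equals $\delta$ on $H_t$ and is nonpositive elsewhere on the cube. Finally, $h_t-g_t\ge\delta$ on the whole cube.

**The last sample usually beats the reference.** Fix $t$. Consider the experiment in which $X$, a fair bit $b$ defining the half $\{x_t=b\}$, and all values of $r_{t-1}$ and of the fresh function are independent. The actual law at step $t$ is this experiment conditioned on $\{X_t=b,\ r_{t-1}(X)=1\}$, an event of probability $1/8$.

It follows that each sample fails to beat its predecessor at $X$ with probability at most $8\cdot3\epsilon/\delta$. Any three-class distribution containing the reference class has a marginal at least $1/12$ times the uniform law. Two consecutive samples therefore form a cycle with $Z$ with probability at most $8\cdot12\gamma$.

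If none of these events occurs, induction along the chain shows that $Z_{h_T}$ beats $Z$. So
$$\mathbb P\{Z_{h_T}\text{ beats }Z\text{ at }X\}\ge1-768\,T(2T+1)\epsilon-192\,T\gamma.$$

**The last sample looks uniform.** The uniform points drawn to generate $Z_{h_T}$ are distinct from one another and from $X$, except with probability at most $n^22^{-T}\le1/2$. When they are distinct, they are kept independently with probability $1/8+1/16=3/16$.

Thus $(X,Z_{h_T})$ is within total variation $1/2$ of $(X,Z_{3/16})$. The sample $Z_{3/16}$ beats $Z$ at $X$ with probability at most $48\epsilon$. Comparing the two bounds gives
$$\tfrac12\le768\,T(2T+1)\epsilon+48\epsilon+192\,T\gamma.\qquad∎$$

### Proof of Theorem 6

Suppose the statement fails for some $\beta$. Then, along a sequence $n\to\infty$ with $D\ge n^4$, there are base learners with $\mathrm{Exc}\le n^{-\beta}$ and $\mathrm{Cyc}=o(1)$ uniformly on $\mathcal M_D$. Implicit constants below depend only on $\beta$.

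**The environment.** Draw $\Theta\sim\mathcal N(0,I_D)$, then $X\sim\mathcal N(\Theta,I_D)$, and independently the seed $\omega$. For $u\in\mathbb R^D$, let $Z_u$ be a tagged sample of a class with probability $1/3$ and law $\mathcal N(u,I_D)$. For independent samples, set
$$p(u,v)=\mathbb P\{Z_u\text{ beats }Z_v\text{ at }X\mid X,\omega\}.$$
Then $p(u,v)+p(v,u)=1$.

**The signal.** A *spike of height $h$* is a vector $\pm h e_J$, with a fair sign and an independent uniform coordinate $J$. All spikes are drawn independently of $(\Theta,X,\omega)$.

Fix an integer $L\ge10^{4/\beta}$. Set $M=10^4L^2$ and $a=n^{-\beta/2}$, and let $T$ now be the least integer with $aL^{-T}\le n^{-1/2}$. Let $W$ be a sum of independent spikes, with $3M^{t+1}$ spikes of height $aL^{-t}$ for each $0\le t<T$. Let $\widetilde W$ be $W$ plus the corresponding spikes for $t=T$.

We have $L^T\le La\sqrt n$ and $10^{4T}\le L^{\beta T}=O(n^{\beta/2})$. Hence $\widetilde W$ has $O(M^T)=O(n)$ spikes, and
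$$\mathbb E\|\widetilde W\|^2=3Ma^2\sum_{t\le T}10^{4t}=O(n^{-\beta/2}).$$
Counting spikes of each height gives
$$\widetilde W\overset{d}{=}\sum_{i=1}^MS_i,\qquad S_i=\Delta_i+U_{i1}+U_{i2}+U_{i3}.\tag{4}$$
Here all terms are independent, each $\Delta_i$ is distributed as $W/L$, and each $U_{il}$ is a spike of height $a$.

Call a function $H$ of the spikes *small* if $\|H\|\to0$ in probability. For a spike $U$ of height $a$, let $U^\uparrow=\pm U$, with the sign chosen so that $\langle X-\Theta,U^\uparrow\rangle>0$.

**Lemma 8.** *Let $H,H',H''$ be small. All convergences below are in probability.*

1. *Replacing $\Theta$ by $\Theta+H$ changes the joint law of $\Theta$, $X$, $\omega$ and the spikes by $o(1)$ in total variation.*
2. *Independent samples with means $\Theta+H$, $\Theta+H'$, $\Theta+H''$ form a cycle at $X$ with probability $o(1)$.*
3. *For a spike $U$ of height $a$, $\ p(\Theta+H+U^\uparrow,\ \Theta+H-U^\uparrow)\to1$.*
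4. *Let $I$ be a sum of $O(n)$ independent spikes of heights at most $1$, independent of $(H,H')$. Then $p(\Theta+H+I,\ \Theta+H'+I)-p(\Theta+H,\ \Theta+H')\to0$.*
5. *If moreover these heights are at most $n^{-1/2}$, then $p(\Theta+H+I,\ \Theta+H'-I)-p(\Theta+H,\ \Theta+H')\to0$.*

*Proof.* (1) Given $X$, the law of $\Theta$ is $\mathcal N(X/2,I_D/2)$. A shift by $H$ changes it by $O(\|H\|)$ in total variation.

(2) Up to $o(1)$ in total variation, $X$ is drawn from the first class. This class has probability $1/3$, so the cycle has probability at most $3\sup\mathrm{Cyc}+o(1)$.

(3) For classes with means $\theta\pm ae_j$, the Bayes classifier is the stump $\{x_j>\theta_j\}$. Let $\varphi_\theta$ be the density of $\mathcal N(\theta,I_D)$. The two class densities differ in absolute value by
$$2e^{-a^2/2}\,|\sinh(a(x_j-\theta_j))|\,\varphi_\theta(x)\ \ge\ a|x_j-\theta_j|\,\varphi_\theta(x).$$
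For a test point $X'\sim\varphi_\theta$, it follows that
$$\mathbb E\big[\,|X'_j-\theta_j|\ \mathbb I\{\text{the duel is wrong at }X'\}\big]\le3n^{-\beta}/a=3a.$$
The probability of a wrong duel thus tends to zero, uniformly in $\theta$ and $j$. Take $\theta=\Theta+H$. Replacing $X'$ by $X$ costs $o(1)$. Moreover, $X_J-\Theta_J-H_J$ and $X_J-\Theta_J$ have the same sign with probability $1-o(1)$.

(4) Condition on $X,\omega,H,H'$, and put $\phi(\theta)=p(\theta+H,\theta+H')$. Shifting both means by $v$ changes the law of the two samples by at most $\sqrt n\,\|v\|$ in total variation. So $\phi$ is $\sqrt n$-Lipschitz, and $\mathbb E|\partial_J\phi(\Theta)|^2\le n/D$.

For $|t|\le1$, the density of $\Theta+te_j$ relative to $\Theta$ has second moment at most $e^2$. Integrating the derivative and using Cauchy–Schwarz, one spike changes $\phi(\Theta)$ by at most $e\sqrt{n/D}$ in expected absolute value. This bound holds for any $H,H'$, so the spikes can be added one at a time. The total is $O(n^{3/2}D^{-1/2})=o(1)$.

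(5) Condition on $X$, $\omega$, the two means and the two sample sizes, whose sum we call $m$. The $D$ coordinate columns of the data are independent. Let $\ell_j$ be the likelihood ratio for shifting column $j$ by $h$ in one sample and by $-h$ in the other, where $|h|\le n^{-1/2}$.

The variables $\ell_j-1$ are orthogonal, with variance $e^{mh^2}-1\le e^{m/n}$. By Bessel's inequality, the probability of any event changes by at most $e^{m/(2n)}D^{-1/2}$ on average over $j$. Since $\mathbb E\,e^{m/(2n)}=O(1)$, adding the spikes one at a time costs $O(nD^{-1/2})=o(1)$. ∎

Say that two numbers *agree* if both are below $1/3$ or both are above $2/3$.

**Lemma 9.** *Let $\Delta_0$ be distributed as $W/L$ and independent of $\widetilde W$. Let $k$ be an integer with $|k|\le2L$. The two numbers*
$$p\big(\Theta+\widetilde W\pm\Delta_0,\ \Theta-\widetilde W+k\Delta_0\big)$$
*agree with probability at least $1-16/\sqrt M-o(1)$.*

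*Proof.* By (4) and symmetry, we may write $\widetilde W=\sum_i\sigma_iS_i$, with independent fair signs $\sigma_i$.

**Useful blocks.** For $0\le i\le M$, let $\Delta_i^\uparrow=\Delta_i$ if $p(\Theta+\Delta_i,\Theta-\Delta_i)\ge1/2$, and $\Delta_i^\uparrow=-\Delta_i$ otherwise. For $i\neq j$, say that $i$ *outweighs* $j$ if
$$p\big(\Theta+\Delta_i^\uparrow-\Delta_j^\uparrow,\ \Theta-\Delta_i^\uparrow+\Delta_j^\uparrow\big)\ge1/2.$$
Of any two indices, at least one outweighs the other. Consequently, for each integer $q\ge0$, at most $2q+1$ indices are outweighed by $q$ or fewer others. Let $r_0$ be the number of indices that outweigh $0$. By exchangeability of $\Delta_0,\ldots,\Delta_M$,
$$\mathbb E(r_0+1)^{-1/2}\le\frac1{M+1}\sum_{j=1}^{M+1}\sqrt{2/j}\le\sqrt{8/M}.$$

Call block $i\ge1$ *useful* if $i$ outweighs $0$ and a single sign turns $(\Delta_i,U_{i1},U_{i2},U_{i3})$ into $(\Delta_i^\uparrow,U_{i1}^\uparrow,U_{i2}^\uparrow,U_{i3}^\uparrow)$. The signs of the $U_{il}$ are fair and independent. Given $r_0$, the number $r$ of useful blocks is therefore Binomial$(r_0,1/8)$. Since $\mathbb E[(r+1)^{-1}\mid r_0]\le8/(r_0+1)$, Jensen's inequality gives
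$$\mathbb E(r+1)^{-1/2}\le8/\sqrt M.\tag{5}$$

**Two grids of means.** The first grid consists of the points
$$\Theta\pm\Delta_0+\sum_{i=1}^M(\pm\Delta_i\pm U_{i1}\pm U_{i2}\pm U_{i3}).$$
The second is the same with $k\Delta_0$ in place of $\pm\Delta_0$. To *raise* a term $Q$ is to change it from $-Q^\uparrow$ to $Q^\uparrow$, and to *lower* it is the reverse. A move from $u$ to $u'$ has *strength* $p(u',u)$.

Fix $\delta>0$ such that
$$\big(6M+(8M+3)^3\big)\,\delta<3^{-(2M+3)}.\tag{6}$$
Apply parts 2–4 of Lemma 8 to each of the boundedly many choices of signs, with Markov's inequality for part 2. With probability $1-o(1)$, the environment and the spikes satisfy all of the following.

- (a) On either grid, raising one $U_{il}$ has strength at least $1-\delta$.
- (b) On either grid, raising one $\Delta_i$, $i\ge1$, has strength at least $1/3$. On the first grid, so does raising $\Delta_0$. So does raising $\Delta_i$ while lowering $\Delta_0$, provided that $i$ outweighs $0$.
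- (c) Independent samples at any three points of the two grids form a cycle at $X$ with conditional probability at most $\delta$.

Fix such a realization.

**An antichain.** Put
$$u_\sigma^\pm=\Theta+\sum_i\sigma_iS_i\pm\Delta_0,\qquad v_\sigma=\Theta-\sum_i\sigma_iS_i+k\Delta_0.$$
For a sign $s$, call $\sigma$ *$s$-critical* if
$$p(u_\sigma^{s},v_\sigma)\ge1/3\quad\text{and}\quad p(u_\sigma^{-s},v_\sigma)\le2/3.$$
If the two numbers in the lemma do not agree, then $\sigma$ is $s$-critical for some $s$.

Suppose that $\sigma$ and $\sigma'$ are both $s$-critical, and that $\sum\sigma_i'S_i$ is obtained from $\sum\sigma_iS_i$ by raising a nonempty set of useful blocks. Form the closed walk
$$v_\sigma\to u_\sigma^{s}\to\cdots\to u_{\sigma'}^{-s}\to v_{\sigma'}\to\cdots\to v_\sigma.$$
Along each of the two dotted paths, raise these blocks one after another, each in the order $U_{i1},\Delta_i,U_{i2},U_{i3}$.

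The first path must also flip $\Delta_0$, which we do within its first block. If the flip lowers $\Delta_0$, combine it with the move that raises $\Delta_i$. If it raises $\Delta_0$, insert it between $U_{i2}$ and $U_{i3}$.

The walk has at most $6M$ moves of type (a). It has at most $2M+3$ other moves, each of strength at least $1/3$ by (b) or by criticality. No two of these other moves are consecutive.

Draw an independent tagged sample at each vertex of the walk, and play all duels. The moves not of type (a) involve disjoint pairs of samples, so their outcomes are independent. Every sample therefore beats its predecessor with probability at least $3^{-(2M+3)}-6M\delta$. In that case the tournament on the samples has a cycle, hence a cyclic triangle. By (c), this has probability at most $(8M+3)^3\delta$, contradicting (6).

Once the signs of the other blocks are fixed, the $s$-critical patterns thus form an antichain in the cube of useful blocks. By Sperner's theorem, their proportion is at most $\binom r{\lfloor r/2\rfloor}2^{-r}\le(r+1)^{-1/2}$. Summing over the two values of $s$ and using (5) proves the lemma. ∎

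**End of the proof.** Let $W'$ be an independent copy of $W$, and put $\Delta_0=W'/L$. Pass from the pair of means
$$(\Theta+\widetilde W+W',\ \Theta-\widetilde W-W')\quad\text{to}\quad(\Theta+\widetilde W-W',\ \Theta-\widetilde W+W')$$
by subtracting $2\Delta_0$ from the first mean $L$ times, and then adding $2\Delta_0$ to the second mean $L$ times.

By part 1 of Lemma 8, we may shift $\Theta$ by a multiple of $\Delta_0$ to put each step in the form of Lemma 9. For steps on the second mean, we also use $p(u,v)=1-p(v,u)$ and the symmetry of $\widetilde W$. The values of $p$ at the two ends therefore agree with probability at least
$$1-32L/\sqrt M-o(1)=0.68-o(1).$$

By part 5 of Lemma 8, replacing $\widetilde W$ by $W$ changes each end value by $o(1)$ in probability. Set $f(H)=p(\Theta+H,\Theta-H)-1/2$. We obtain
$$\mathbb P\{f(W+W')\,f(W-W')>0\}\ge0.68-o(1).$$

However, $f$ is odd. Exchanging $W$ and $W'$ preserves their joint law and reverses the sign of the product. The probability is therefore at most $1/2$, a contradiction. ∎
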